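# How many peers does an exact extremile benchmark require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expected minimum input frontier of order $m$ is the mean of the lowest cost among $m$ randomly drawn peers. The extremile frontiers of Daouia and Gijbels (2011) replace $m$ by a real order $s$. We determine how many peers are needed to produce a benchmark with exactly the corresponding distribution when $s>1$ and the cost distribution is unknown. Over all sequential rules, the smallest worst-case expected number is $s(\lceil s\rceil-1)/(s-1)$. A simple rule attains it with any number of inputs. Suppose next that the benchmark need only have the right mean and lie within the observed costs. The same constant is then optimal if $s\le 2$, or if the number of peers is drawn in advance. In the remaining cases it is optimal to within $2/\{s(s-1)\}$. For non-integer $s$ and a fixed number $n$ of peers with costs in $[0,1]$, the smallest worst-case bias of a nonnegative estimator has order $n^{-s}$.

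*Key words*: Bernoulli factory, cost function, expected minimum, extremile, sequential sampling.

## 1 Introduction

Efficiency analysis judges a firm by comparing it with firms that produce at least as much. Let $Y\in\mathbb R_+^q$ be the outputs of a firm and $X\in\mathbb R_+$ its cost. For a level $y$ with $\mathbb P(Y\ge y)>0$, we call *peer* a firm drawn from the population with $Y\ge y$. Its cost has distribution function $F_y(x)=\mathbb P(X\le x\mid Y\ge y)$ and survival function $\bar F_y=1-F_y$. The full cost frontier is the left endpoint of $F_y$. The free disposal hull (FDH) method of Deprins *et al.* (1984) estimates it by the lowest observed peer cost.

Cazals *et al.* (2002) proposed a less extreme target, the expected lowest cost among $m$ peers. Daouia and Gijbels (2011) placed these order-$m$ frontiers in the continuous family

$$
\xi_\gamma(y)=\int_0^\infty\{\bar F_y(x)\}^{s}\,dx,\qquad s=s(\gamma)=\frac{\log(1/2)}{\log(1-\gamma)},\qquad 0<\gamma\le \tfrac12 .
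$$

Thus $\xi_\gamma(y)$ is the mean of the distribution with survival function $\bar F_y^{\,s}$. The quantile frontier of Aragon *et al.* (2005) is the median of the same distribution. See Daouia *et al.* (2019) for the general theory of extremiles.

Three features of the integer case are not fully carried over in Daouia and Gijbels (2011). The interpretation through peers becomes a pair of inequalities between neighbouring integer orders. The unbiased estimator of an extremile is available for integer $s$ only. The extension to several inputs is left as a problem. We ask how far these features can be recovered, and how many firms this takes.

The closest earlier construction is that of Kozubowski and Podgórski (2018a). They represent non-integer powers of a distribution or survival function by maxima and minima of a random number of observations. That number involves a Sibuya variable and has infinite mean.

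For costs in $\{0,1\}$, the question is how to turn a coin of unknown probability $u$ into a coin of probability $u^s$. This is a Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005; Holtz *et al.*, 2011). For $0<\alpha<1$, Mendo (2019) simulates $u^\alpha$ with $u^{\alpha-1}$ tosses on average. He also proves an information bound which, for $u^s$ with $s>1$, never exceeds $s$. By first tossing $\lfloor s\rfloor$ coins, and running his algorithm only if all succeed, one simulates $u^s$ with at most $\lceil s\rceil$ tosses on average. No bound for sequential coin tossing can therefore exceed $\lceil s\rceil$.

We show that for a general unknown cost distribution and $s>1$, the optimal worst-case expected number of peers is

$$
c(s)=\frac{s(k-1)}{s-1}=k+\frac{k-s}{s-1},\qquad k=\lceil s\rceil. \tag{1}
$$

It is attained as follows: *after the $n$th peer, for $n\ge k$, stop with probability $s/n$ and report the $k$th highest cost observed.* The function $c$ equals $m$ at an integer $m\ge2$, jumps to $m^2/(m-1)$ immediately to its right, and diverges as $s\downarrow1$.

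The main contribution is the lower bound, which to our knowledge is new. It covers rules that use the observed costs in any way. We remove this dependence with Ramsey's theorem, a device used for decision trees by Moran *et al.* (1985) and for stopping problems by Correa *et al.* (2019).

Section 2 constructs the benchmark, with one or several inputs. Section 3 proves the lower bounds. Section 4 treats samples of fixed size, Section 5 gives numerical values, and Section 6 concludes.

## 2 The benchmark of fractional order

Throughout, $s>1$ (that is, $\gamma<1/2$) and $k=\lceil s\rceil$. We fix $y$, write $F$ for $F_y$, and put $\xi(F)=\int_0^\infty\bar F^s$. The peer costs $X_1,X_2,\dots$ are independent with distribution $F$. An independent uniform variable $V$ supplies any randomization.

**Definition 1.** *A rule consists of a stopping time $N\ge1$ for the filtration $\sigma(V,X_1,\dots,X_n)$ and a measurable function $B$ of $(V,X_1,\dots,X_N)$, both specified without knowledge of $F$. Let $N$ be almost surely finite for every $F$ in a class $\mathcal F$.*

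*(i) The rule is exact on $\mathcal F$ if $\mathbb P_F(B>x)=\bar F(x)^s$ for all $x$ and all $F\in\mathcal F$.*

*(ii) It is in-range unbiased on $\mathcal F$ if, for all $F\in\mathcal F$, we have $\min_{i\le N}X_i\le B\le\max_{i\le N}X_i$ almost surely and $\mathbb E_FB=\xi(F)$.*

Showing the rule the outputs of the peers would not affect the lower bounds below, since one can take $Y\equiv y$.

Put $b_{n,r}(u)=\mathbb P\{\mathrm{Bin}(n,u)\ge r\}$ and $b_n=b_{n,k}$. For any $F$, the $r$th highest of $n$ costs exceeds $x$ with probability $b_{n,r}(\bar F(x))$. Let $N^*\ge k$ be independent of the costs, with

$$
\mathbb P(N^*>n)=\prod_{j=k}^n\Big(1-\frac sj\Big)\le\Big(\frac{k}{n+1}\Big)^s,\qquad n\ge k. \tag{2}
$$

The inequality follows from $1-s/j\le(1+1/j)^{-s}$. Up to a shift, $N^*$ has a generalized Sibuya distribution in the sense of Kozubowski and Podgórski (2018b).

**Proposition 1.** *A positive integer random variable $N$ satisfies $\mathbb E\,b_N(u)=u^s$ for all $u\in(0,1)$ if and only if it has the law of $N^*$.*

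*Proof.* Write $(a)_i=a(a+1)\cdots(a+i-1)$. Consider Bernoulli$(u)$ trials independent of $N$. Conditioning on the time of the $k$th success gives

$$
\mathbb E\,b_N(u)=u^k\sum_{i\ge0}\frac{(k)_i}{i!}\,\mathbb P(N\ge k+i)\,(1-u)^i. \tag{3}
$$

The binomial series gives $u^s=u^k\sum_{i\ge 0}(k-s)_i(1-u)^i/i!$. The two series agree exactly when $\mathbb P(N\ge k+i)=(k-s)_i/(k)_i$ for all $i\ge0$, which defines the law of $N^*$. $\square$

To compare numbers of peers, let $0<a<k$ and put $\psi_a(n)=n!/\Gamma(n+1-a)$ for $n\ge k$, with $\psi_a(n)=0$ for $n<k$. Then $\psi_1(n)=n$ for $n\ge k$, and $\psi_a(n)\sim n^a$ as $n\to\infty$.

**Proposition 2.** *Let $N$ be a positive integer random variable such that*

$$
\mathbb E\,b_N(u)\ge u^s\qquad\text{for all }u\in(0,1). \tag{4}
$$

*Then $N\ge k$ almost surely and, for each $a\in(0,s)$,*

$$
\mathbb E\,\psi_a(N)\ge\frac{s\,\Gamma(k)}{(s-a)\,\Gamma(k-a)},
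$$

*with equality if and only if $N$ has the law of $N^*$. In particular $\mathbb EN\ge\mathbb EN^*=c(s)$. If $s$ is not an integer, then $\mathbb EN^s=\infty$.*

*Proof.* Since $b_n=0$ for $n<k$, letting $u\uparrow1$ in (4) gives $N\ge k$. For $n\ge k$, $b_n$ is the distribution function of a Beta$(k,n-k+1)$ variable $U$. Hence, for $0<a<k$,

$$
1+a\int_0^1b_n(u)\,u^{-a-1}du=\mathbb E\,U^{-a}=\frac{\Gamma(k-a)}{\Gamma(k)}\,\psi_a(n).
$$

Average over $N$ and use (4). The left side is at least $s/(s-a)$ when $a<s$, and it is infinite when $a=s<k$. For $a<s$, continuity shows that equality holds exactly when (4) is an identity. Proposition 1 then applies. $\square$

**Proposition 3.** *Let $B^*$ be the $k$th highest of $X_1,\dots,X_{N^*}$. The rule $(N^*,B^*)$ is exact and in-range unbiased on the class of all distributions on $\mathbb R_+$, and it uses $c(s)$ peers on average.*

*Proof.* By Proposition 1, $\mathbb P_F(B^*>x)=\mathbb E\,b_{N^*}(\bar F(x))=\bar F(x)^s$, the cases $\bar F(x)\in\{0,1\}$ being clear. Integration gives the mean of $B^*$, and Proposition 2 gives that of $N^*$. $\square$

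For integer $s$ we have $N^*=s$, and $B^*$ is the minimum used by Cazals *et al.* (2002). For other orders, $\xi_\gamma(y)$ is still exactly the expected cost of one peer selected by rank.

The value $c(s)$ can also be reached by curtailing the construction of Kozubowski and Podgórski (2018a), in the way Mendo (2019) does for coins. For non-integer $s$, take the minimum of $k-1$ costs and of the maximum of $S$ further costs, where $\mathbb P(S>i)=(k-s)_i/i!$. Stop as soon as the result is determined. For continuous $F$, more than $k-1+i$ peers are needed with probability $\mathbb P(S>i)\,i!/(k)_i$, so the number of peers again has the law (2).

The advantage of Proposition 3 is that $N^*$ ignores the costs. One group of peers can therefore serve all input directions at once. Let $X\in\mathbb R_+^p$ and $F_y(x)=\mathbb P(X\le x\mid Y\ge y)$, with componentwise inequalities. Define the random input requirement set

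$$
C^*(y)=\big\{x\in\mathbb R_+^p:\ X_i\le x\text{ for all but at most }k-1\text{ indices }i\le N^*\big\}.
$$

**Proposition 4.** *The set $C^*(y)$ is closed and satisfies free disposability of inputs. It is contained in the free disposal hull of the $N^*$ peers, with equality when $s$ is an integer. Moreover*

$$
\mathbb P\{x\notin C^*(y)\}=\{1-F_y(x)\}^s\qquad\text{for all }x\in\mathbb R_+^p. \tag{5}
$$

*For $x$ with positive coordinates, the score $\inf\{\theta\ge0:\theta x\in C^*(y)\}$ has mean $\int_0^\infty\{1-F_y(\theta x)\}^s\,d\theta$.*

*Proof.* The set is the union, over all groups of $N^*-k+1\ge1$ peers, of the intersection of their orthants $\{x\ge X_i\}$. This proves the geometric statements. Given $N^*$, the number of peers with $X_i\not\le x$ is binomial with success probability $1-F_y(x)$, so (5) follows from Proposition 1. The score exceeds $\theta$ exactly when $\theta x\notin C^*(y)$, and integration over $\theta$ gives its mean. $\square$

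## 3 Lower bounds on the number of peers

Fix $0\le t_0<t_1<\cdots$ and distributions $G_j$ concentrated on $I_j=(t_{j-1},t_j]$, $j\ge1$. Let $\mathcal G$ be the class of their finite mixtures. The $G_j$ may be point masses or have smooth densities, and the $t_j$ may be bounded. The following theorem therefore relies neither on atoms nor on heavy tails.

**Theorem 1.** *Let $s>1$. Every rule that is exact on $\mathcal G$ satisfies*

$$
\sup_{F\in\mathcal G}\mathbb E_FN\ge c(s).
$$

*It also satisfies $\sup_{F\in\mathcal G}\mathbb E_F\psi_a(N)\ge\mathbb E\,\psi_a(N^*)$ for every $a\in(0,s)$. If $s$ is not an integer, then $\sup_{F\in\mathcal G}\mathbb E_FN^s=\infty$.*

We derive this from a statement about an arbitrary transformation $g(\bar F)$ of the survival function. In the worst case, nothing is gained by looking at the values of the costs.

**Theorem 2.** *Let $g:[0,1]\to[0,1]$ be nondecreasing with $g(0)=0$ and $g(1)=1$. Suppose a rule satisfies $\mathbb P_F(B>x)=g(\bar F(x))$ for all $x$ and all $F\in\mathcal G$, and that $\sup_{F\in\mathcal G}\mathbb P_F(N>M)\to0$ as $M\to\infty$. Then there are random integers $1\le R^\circ\le N^\circ$ such that*

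*(i) $g(u)=\mathbb E\,b_{N^\circ,R^\circ}(u)$ for all $u\in[0,1]$;*

*(ii) $\mathbb E\,\psi(N^\circ)\le\sup_{F\in\mathcal G}\mathbb E_F\psi(N)$ for every function $\psi\ge0$.*

By (i), one can draw $(N^\circ,R^\circ)$ in advance and report the $R^\circ$th highest of $N^\circ$ costs. The result has survival function $g(\bar F)$ for every $F$.

The proof uses the theorem of Ramsey (1930): if the $n$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $n$-element subsets of one colour. We generate a peer from a mixture by drawing a *label* $j$ and then a cost from $G_j$. Let $T_n$ be the event that two of the first $n$ labels coincide.

**Lemma 1.** *Let $G_1,G_2,\dots$ be any distributions. For each $n$, let $\mathcal E_n$ be a finite family of events determined by $V$ and the first $n$ labelled peers. For every integer $L\ge1$ there are an infinite set $\mathcal H_L$ of labels and numbers $\nu_L(E)\in[0,1]$ such that*

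$$
|\mathbb P_F(E\cap A)-\nu_L(E)\,\mathbb P_F(A)|\le L^{-1}+\mathbb P_F(A\cap T_n). \tag{6}
$$

*This holds for every finite mixture $F$ with labels in $\mathcal H_L$, every $n\le L$, every $E\in\mathcal E_n$, and every event $A$ that is a symmetric function of the first $n$ labels.*

*Proof.* For a set $S$ of $n$ labels, let $p_E(S)$ be the probability of $E$ when the first $n$ labels are a uniformly random ordering of $S$. This number does not involve the mixing weights. Colour $S$ by the vector $(\lfloor Lp_E(S)\rfloor)_{E\in\mathcal E_n}$. Apply Ramsey's theorem successively for $n=1,\dots,L$ to obtain $\mathcal H_L$. Let $\nu_L(E)$ be the common value of $\lfloor Lp_E(S)\rfloor/L$ for $S\subset\mathcal H_L$.

Given that the first $n$ labels are distinct and form the set $S$, their order is uniform and the occurrence of $A$ is determined. Thus $\mathbb P_F(E\cap A\cap T_n^c)$ and $\nu_L(E)\mathbb P_F(A\cap T_n^c)$ differ by at most $1/L$. The two corresponding terms on $T_n$ both lie in $[0,\mathbb P_F(A\cap T_n)]$. $\square$

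*Proof of Theorem 2.* For $1\le r\le n$, let $E_{n,r}$ be the event that $N=n$ and $B\in I_j$, where $j$ is the $r$th highest of the first $n$ labels.

Outside $T_n$ these events partition $\{N=n\}$, up to a null set. To see this, fix distinct labels $j_1,\dots,j_n$. Under the uniform mixture of these labels, the survival function $g(\bar F)$ puts all its mass on $I_{j_1}\cup\dots\cup I_{j_n}$. The label sequence $(j_1,\dots,j_n)$ has positive probability under that mixture. Given this sequence, $B$ therefore lies in the union almost surely on $\{N=n\}$. This conditional statement does not depend on the mixing weights.

Apply Lemma 1 with $\mathcal E_n=\{E_{n,1},\dots,E_{n,n}\}$. Let $F_L$ be the uniform mixture of $d=L!$ labels from $\mathcal H_L$, so that $\mathbb P_{F_L}(T_n)\le n^2/d$. Along a diagonal subsequence, $\nu_L(E_{n,r})$ converges to a limit $w_{n,r}$ for all $n$ and $r$. By (6),

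$$
\mathbb P_{F_L}(N=n)\longrightarrow\sum_{r=1}^nw_{n,r}.
$$

The assumed tightness of $N$ shows that the $w_{n,r}$ sum to one. Take them as the law of $(N^\circ,R^\circ)$. Fatou's lemma gives (ii).

Fix a rational $u\in(0,1)$. For large $L$ the number $ud$ is an integer, so some endpoint $t=t_j$ has $\bar F_L(t)=u$. On $E_{n,r}\cap T_n^c$, we have $B>t$ exactly when at least $r$ of the first $n$ costs exceed $t$. The latter event is a symmetric function of the labels and has probability $b_{n,r}(u)$. Hence (6) gives

$$
\mathbb P_{F_L}(N=n,\ B>t)\longrightarrow\sum_{r=1}^nw_{n,r}\,b_{n,r}(u).
$$

The left sides sum over $n$ to $g(u)$. By tightness, $g(u)=\sum_{n,r}w_{n,r}b_{n,r}(u)$. This series is continuous on $[0,1]$ and agrees with $g$ at $0$ and $1$. As $g$ is monotone, (i) follows. $\square$

*Proof of Theorem 1.* Suppose the supremum under consideration is finite. Then $N$ is tight over $\mathcal G$, and Theorem 2 applies with $g(u)=u^s$. Since $b_{n,r}(u)\ge u^r$, part (i) gives $\mathbb P(R^\circ=r)\le u^{s-r}$. Letting $u\downarrow0$ shows that $R^\circ\ge k$ almost surely. Thus $b_{N^\circ,R^\circ}\le b_{N^\circ}$, and $N^\circ$ satisfies (4). Proposition 2 and Theorem 2(ii) give the two inequalities, and give a contradiction in the case of $\sup_F\mathbb E_FN^s$. $\square$

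Theorem 1 also shows that Proposition 4 is optimal for every $p$. Suppose a rule returns a closed set $C$ that satisfies free disposability and (5) for all finitely supported input distributions. Apply it to inputs on the diagonal and put $B=\inf\{t\ge 0:(t,\dots,t)\in C\}$. This is an exact rule for one input, so its worst-case expected number of peers is at least $c(s)$.

The frontier $\xi_\gamma(y)$ is only the mean of the benchmark, and one might hope that matching the mean is much cheaper. The next result limits the possible saving. Let $\mathcal D$ be the class of finitely supported distributions on $[0,1]$.

**Theorem 3.** *Let $s>1$, consider a rule that is in-range unbiased on $\mathcal D$, and put $K=\sup_{F\in\mathcal D}\mathbb E_FN$.*

*(i) If $N$ is a function of $V$ alone, then $K\ge c(s)$, with equality only if $N$ has the law of $N^*$.*

*(ii) If $s\le2$, then $K\ge c(s)$.*

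*(iii) In all cases, $K\ge k+(k-s)/k$.*

*Proof.* We start with a power series argument familiar from Bernoulli factories. A similar one is applied to powers of a mass function in the preprint [9].

Let $F_v=(1-v)G+vH$ with $0<v<1$, and let $R$ count how many of the $N$ peers come from $H$. Let $Z$ be a function of $B$ that is bounded and nonnegative almost surely under these mixtures. Conditioning on which peers come from $H$ gives

$$
\mathbb E_{F_v}[Z;\,N=n,\,R=r]=\pi_{n,r}\,v^r(1-v)^{n-r}, \tag{7}
$$

where $\pi_{n,r}\ge0$ does not depend on $v$.

Take $G=\delta_t$ with $0\le t<1$, take $H\in\mathcal D$ concentrated on $(t,1]$, and put $Z=B-t$. Then $\mathbb E_{F_v}Z=v^s\{\xi(H)-t\}$. Letting $v\downarrow0$ forces $\pi_{n,r}=0$ for $r\le k-1$. For such mixtures, therefore,

$$
B=t\quad\text{almost surely on }\{R\le k-1\}. \tag{8}
$$

(i) Use (8) with $t=0$ and $H=\delta_1$. Then $u^s=\mathbb E_{F_u}B\le\mathbb P_{F_u}(R\ge k)=\mathbb E\,b_N(u)$, and Proposition 2 applies.

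For (ii) and (iii), assume $K<\infty$. For each $L\ge2$, apply Lemma 1 to the events $\{N=n\}$ and to point masses $G_j=\delta_{z_j}$ specified below. Let $x_1<\dots<x_d$ be $d=L!$ of the points with labels in $\mathcal H_L$. Along a subsequence, $\nu_L(\{N=n\})\to\mu_n$ for every $n$. By (6), $\mu_n$ is also the limit of $\mathbb P(N=n)$ under the uniform distribution on $x_1,\dots,x_d$. Tightness and Fatou's lemma give

$$
\sum_n\mu_n=1,\qquad\sum_nn\mu_n\le K. \tag{9}
$$

Below, $u\in(0,1)$ is rational and $L$ is large enough for $ud$ to be an integer.

(ii) Here $k=2$. Take $z_j=L^{-j}$ and $i=d-ud+1$. Let $G$ be uniform on $x_1,\dots,x_{i-1}$, let $H=\delta_{x_i}$, and put $Z=B/x_i\in[0,1]$. Since $x_{i-1}\le x_i/L$, unbiasedness gives

$$
v^s\le\mathbb E_{F_v}Z\le v^s+L^{-1}.
$$

Choosing $v=L^{-1/s}$ in (7) yields $\pi_{n,1}\le2L^{1/s-1}(1-L^{-1/s})^{1-n}$, which tends to zero for each $n$. Also $Z\le1/L$ on $\{R=0\}$. Hence $\mathbb E_{F_u}[Z;\,N=n,\,R\le1]\to0$.

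Let $A$ be the event that at most one of the first $n$ costs equals $x_i$. Under $F_u$ it has probability $1-b_n(u)$. Each lower point has mass $1/d$, so $\mathbb P_{F_u}(A\cap T_n)\le n^2/d$. By (6), $\mathbb P_{F_u}(N=n,\,R\le1)\to\mu_n\{1-b_n(u)\}$. For each fixed $M$, therefore,

$$
1-u^s\ \ge\ \sum_{n\le M}\mathbb E_{F_u}[1-Z;\,N=n,\,R\le1]\ \longrightarrow\ \sum_{n\le M}\mu_n\{1-b_n(u)\}.
$$

Letting $M\to\infty$ shows that the law $\mu$ satisfies (4) for rational $u$, and so for all $u$ by continuity. Proposition 2 and (9) give $K\ge c(s)$.

(iii) Take $z_j=1-L^{-j}$. First apply (8) with $t=0$ and $H$ uniform on $x_1,\dots,x_d$. If $N<k$ and all $N$ peers come from $H$, then $B\ge x_1>0$ while $R\le k-1$. This event is therefore null. Its probability is $\sum_{n<k}v^n\,\mathbb P_H(N=n)$, so $\mathbb P_H(N<k)=0$. Hence $\mu_n=0$ for $n<k$.

Next put $i=d-ud$ and $G=\delta_{x_i}$, and let $H$ be uniform on $x_{i+1},\dots,x_d$. Let $A$ be the event that exactly one of the first $k$ costs equals $x_i$. By (8), $B=x_i$ almost surely on $A\cap\{N=k\}$. Since $\xi(F_u)\ge x_i+u^s(x_{i+1}-x_i)$ and $1-x_{i+1}\le(1-x_i)/L$,

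$$
\mathbb P_{F_u}(A\cap\{N=k\})\le\frac{\mathbb E_{F_u}(1-B)}{1-x_i}\le1-u^s+L^{-1}.
$$

We have $\mathbb P_{F_u}(A)=k(1-u)u^{k-1}$ and $\mathbb P_{F_u}(A\cap T_k)\le k^2/d$. So (6) gives $\mu_k\,k(1-u)u^{k-1}\le1-u^s$. Letting $u\uparrow1$ yields $\mu_k\le s/k$. By (9), $K\ge k+1-\mu_k\ge k+(k-s)/k$. $\square$

The difference between $c(s)$ and the bound in (iii) is $(k-s)(k-s+1)/\{k(s-1)\}$. It vanishes at integers and is always smaller than $2/\{s(s-1)\}$.

## 4 Nonparametric estimation

Suppose now that the data contain $n\ge k$ firms with $Y_i\ge y$. We condition on this number, so that their costs are $n$ independent draws from $F$. We assume bounded costs, scaled to lie in $[0,1]$.

Let $R(x)$ be the number of these costs exceeding $x$. The estimator of Daouia and Gijbels (2011) is $\hat\xi=\int_0^1\{R(x)/n\}^s\,dx$. For Bernoulli$(u)$ costs with $0<u<1$, its bias is asymptotic to $s(s-1)u^{s-1}(1-u)/(2n)$, by the classical expansion of Bernstein polynomials.

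Truncating the rule of Section 2 at $n$ peers leads to different weights. Put $a_r=\prod_{i=r+1}^n(1-s/i)$ for $k\le r\le n$, and $a_r=0$ for $r<k$. With $X_{(1)}\le\dots\le X_{(n)}$ the ordered costs, define

$$
\check\xi=\int_0^1a_{R(x)}\,dx=X_{(1)}+\sum_{j=1}^{n-k}a_{n-j}\{X_{(j+1)}-X_{(j)}\}.
$$

For integer $s$ this is the usual unbiased U-statistic. In general the $a_r$ are ratios of gamma functions, of the kind used by Grassberger (1988) to estimate powers of a probability.

**Theorem 4.** *Let $s>1$ and $n\ge k$.*

*(i) For every $F$ on $[0,1]$, we have $X_{(1)}\le\check\xi\le\hat\xi\le\check\xi+s^2/n$ and*

$$
0\le\xi(F)-\mathbb E_F\check\xi\le\{k/(n+1)\}^s.
$$

*(ii) If $s$ is not an integer, there is a constant $\kappa_s>0$ such that every nonnegative estimator $T$ based on $n$ peers satisfies*

$$
\sup_F|\mathbb E_FT-\xi(F)|\ge\kappa_s\,n^{-s},
$$

*even when the supremum is restricted to distributions on $\{0,1\}$.*

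*Proof.* (i) For $i>k$, Bernoulli's inequality gives $\{(i-s)/(i-s+1)\}^s\le1-s/i\le\{(i-1)/i\}^s$. Multiplying over $i$, we get for $r\ge k$

$$
\Big(\frac{r+1-s}{n+1-s}\Big)^s\le a_r\le\Big(\frac rn\Big)^s.
$$

The two bases differ by at most $(s-1)/n$, so $0\le(r/n)^s-a_r\le s^2/n$. For $r<k$ the same bounds hold because $(r/n)^s\le s/n$. This proves the comparison with $\hat\xi$.

Let $u=\bar F(x)$, $v=1-u$ and $J=n-k$. Since $\binom nra_r=\binom{n-s}{n-r}$ for $r\ge k$,

$$
\mathbb E_F\,a_{R(x)}=u^k\sum_{j=0}^J\binom{n-s}{j}v^j(1-v)^{J-j}.
$$

By Vandermonde's identity, the coefficient of $v^i$ in this sum, for $i\le J$, is

$$
\sum_{j=0}^i\binom{n-s}{j}\binom{i-J-1}{i-j}=\binom{k-s+i-1}{i}=\frac{(k-s)_i}{i!}.
$$

Comparison with (3) shows that $\mathbb E_F\,a_{R(x)}=\mathbb E\,b_{\min(N^*,n)}(u)$. This lies between $u^s-\mathbb P(N^*>n)$ and $u^s$. Now integrate over $x$ and use (2).

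(ii) Let $\Delta$ be the supremum over distributions on $\{0,1\}$, assumed finite. Under Bernoulli$(u)$ costs, $\xi(F)=u^s$ and $\mathbb E_FT=Q(u)=\sum_r\beta_ru^r(1-u)^{n-r}$ with all $\beta_r\ge0$. Put

$$
P(z)=\sum_r\beta_rz^r=(1+z)^nQ\{z/(1+z)\}.
$$

As $k-1<s<k$, we can choose $\lambda\ge2$, depending only on $s$, with $\lambda^{k-1-s}+\lambda^{s-k}\le1/8$. Every integer $r$ satisfies $\lambda^{k-1-r}+\lambda^{r-k}\ge1$. Hence

$$
P(z)\le\lambda^{k-1}P(z/\lambda)+\lambda^{-k}P(\lambda z).
$$

Take $z=1/(\lambda n)$. For $0<w\le1/n$ we have $P(w)\le3(w^s+\Delta)$. Since $sz\le1/2$, we also have $P(z)\ge z^s(1+z)^{-s}-\Delta\ge z^s/2-\Delta$. It follows that

$$
z^s/2-\Delta\le3z^s/8+6\lambda^{k-1}\Delta,
$$

which gives the claim with $\kappa_s=\lambda^{1-k-s}/56$. $\square$

For a fixed order, $\check\xi$ and $\hat\xi$ differ by $O(1/n)$. The pointwise and functional limit theorems in Theorem 1 of Daouia and Gijbels (2011) therefore hold for $\check\xi$ under the same assumptions.

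Nonnegativity matters in (ii). Any polynomial of degree $n$ in $\bar F(x)$ can be estimated without bias by a signed estimator. Such estimators can thus reach the order $n^{-2s}$ of best polynomial approximation to $u^s$ (Bernstein, 1938).

Finally, apply (ii) to $T=B\,\mathbf 1(N\le n)$. For non-integer $s$, every rule that is in-range unbiased on $\mathcal D$ has $\sup_F\mathbb P_F(N>n)\ge\kappa_sn^{-s}$ for all $n\ge k$. The tail (2) is therefore of optimal order as well.

## 5 Numerical illustration

The table evaluates the formulas above. Its last column gives the lower bound from Theorem 3(ii) or (iii) for arbitrary in-range unbiased rules.

| $\gamma$ | $s$ | $k$ | $\mathbb P(N^*=k)$ | Optimum $c(s)$ for exact rules | Lower bound for in-range unbiased rules |
|---|---|---|---|---|---|
| 0.49 | 1.029 | 2 | 0.515 | 35.003 | 35.003 |
| 0.40 | 1.357 | 2 | 0.678 | 3.802 | 3.802 |
| 0.25 | 2.409 | 3 | 0.803 | 3.419 | 3.197 |
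| 0.10 | 6.579 | 7 | 0.940 | 7.075 | 7.060 |
| 0.05 | 13.513 | 14 | 0.965 | 14.039 | 14.035 |

Near the full frontier, a fractional order needs hardly more peers than the next integer. Near the centre the picture is different. One peer suffices at $\gamma=0.5$, whereas about 35 are needed on average, in the worst case, at $\gamma=0.49$.

For $s=3/2$ the rule uses two peers with probability $3/4$, three with probability $1/8$, and three on average. It always reports the second highest cost. With uniform costs on $[0,1]$ the frontier value is $0.4$. For $n=10$ such peers, each spacing has mean $1/11$. Summing the weights gives a bias of $0.0102$ for $\hat\xi$ and of $-0.0013$ for $\check\xi$.

## 6 Conclusions

Every extremile cost frontier with $\gamma<1/2$ is the expected cost of a peer chosen by rank from a group of random size. The same group defines a benchmark technology when there are several inputs. Its mean size is $s(\lceil s\rceil-1)/(s-1)$, and no exact sequential rule has a smaller worst-case mean when the cost distribution is unknown. With a fixed sample of bounded costs, unbiased estimation is impossible at non-integer orders, and the best worst-case bias of a nonnegative estimator has order $n^{-s}$.

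One constant remains undetermined. For non-integer $s>2$, consider in-range unbiased rules whose stopping time may depend on the costs. Their optimal worst-case mean size lies between $k+(k-s)/k$ and $k+(k-s)/(s-1)$. We do not know its exact value.
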